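# Minimax rates for the advection–diffusion ratios of a linear parabolic SPDE in two space dimensions with a small noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear parabolic SPDE on the unit square with Dirichlet boundary condition, driven by a $Q$-Wiener process with damping parameter $\alpha\in(0,1)$ and dispersion parameter $\epsilon$. The initial value is unknown and bounded in $H^2$, and its first Fourier coefficient is bounded away from zero. We determine how accurately the ratios of the advection coefficients to the diffusivity can be estimated from $n$ point values, when $\epsilon$ is at least some negative power of $n$. The minimax error over all designs, adaptive ones included, is of the order of the smaller of $n^{-1/2}$ and
$$\epsilon\quad(\alpha<1/2),\qquad \epsilon(\log n)^{-1/2}\quad(\alpha=1/2),\qquad \epsilon\, n^{-(2\alpha-1)/6}\quad(\alpha>1/2).$$
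Under a similar condition on $\epsilon$, we also find the minimax rate on regular grids. The gain for $\alpha\ge1/2$ comes from the boundary: no design that keeps a fixed distance from it improves on $n^{-1/2}\wedge\epsilon$.

*Keywords:* adaptive design, boundary layer, minimax lower bound, $Q$-Wiener process, small noise, stochastic partial differential equations in two space dimensions.

## 1. Introduction

The subject of this paper is the stochastic partial differential equation (SPDE)
$$
\begin{aligned}
dX_t(y,z)&=\{\theta_2(\partial_y^2+\partial_z^2)+\theta_1\partial_y+\eta_1\partial_z+\theta_0\}X_t(y,z)\,dt+\epsilon\,dW_t^Q(y,z),\\
X_0&=\xi,\qquad X_t|_{\partial D}=0,\qquad t\in[0,1],\quad D=[0,1]^2 .
\end{aligned}\tag{1.1}
$$
Here $\epsilon\in(0,1]$ is known, and $W^Q$ is one of the two $Q$-Wiener processes of Section 2, with a known damping parameter $\alpha\in(0,1)$. The coefficients $\theta=(\theta_0,\theta_1,\eta_1,\theta_2)$ and the initial value $\xi$ are unknown. We want to estimate
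$$\kappa=\theta_1/\theta_2,\qquad \eta=\eta_1/\theta_2 .$$
These ratios determine the eigenfunctions of the drift operator, so they are needed before any coordinate process can be computed. The data are $n$ point values of $X$. The basic example is the grid
$$\mathbb G=\{(i/N,\ j/M_1,\ l/M_2):0\le i\le N,\ 0\le j\le M_1,\ 0\le l\le M_2\},$$
for which we put $M=M_1M_2$ and $K=\sqrt N\wedge M_1\wedge M_2$.

Cialenco [5] surveys statistical inference for SPDEs. For discrete observations in one space dimension, see Bibinger and Trabs [2], Hildebrandt and Trabs [6] and, with a small noise, Kaino and Uchida [9].

The model (1.1) was studied by Tonaki, Kaino and Uchida [14]. They estimated $\theta_1,\eta_1,\theta_2$ from squared time increments at sites in $D_b=[b,1-b]^2$, with error bounds larger than $N^{-1/2}$. They then estimated $\theta_0$ from an approximate coordinate process. In [16] they applied the space-time increments of [15] at about $N$ sites in $D_b$. For $\xi\in H^2\cap H_0^1$ this gives the error $O_p(N^{-1}\vee\epsilon^{-2}N^{\alpha-2})$ for $\kappa$ and $\eta$. In [17] they allowed an unknown $\alpha$ at the cost of a logarithm. None of these bounds improves as $\epsilon$ decreases.

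Lower bounds are known in other settings: for a one-dimensional grid [6], for local measurements (Altmeyer et al. [1], Strauch and Tiepner [13]), and under measurement errors (Pasemann and Reiß [11]).

In this paper we find the limit of all such improvements for $\kappa$ and $\eta$. By analogy with small-noise diffusions one might expect the answer $n^{-1/2}\wedge\epsilon$. This is correct for $\alpha<1/2$ only. For $x\ge1$ let
$$\Phi(x)=\begin{cases}1,&\alpha<1/2,\\ \log (2x),&\alpha=1/2,\\ x^{2\alpha-1},&\alpha>1/2.\end{cases}$$
Under a uniform version of the assumption on $\xi$ in [14], we prove the following orders for the minimax error.

| Design | Minimax error | Range of $\epsilon$ |
|---|---|---|
| any $n$ points with sites in $D_b$ | at least $n^{-1/2}\wedge\epsilon$ | $(0,1]$ |
| the grid $\mathbb G$, with $K$ large | $(NM)^{-1/2}\wedge\epsilon\,\Phi(K)^{-1/2}$ | $[K^{-r},1]$ |
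| the best design with $n$ points, $n$ large | $n^{-1/2}\wedge\epsilon\,\Phi(n^{1/3})^{-1/2}$ | $[n^{-r},1]$ |

The exponent $r>0$ is arbitrary. The lower bounds hold for all $\epsilon$, even if $\xi$ is known and each point is chosen after the earlier values have been seen.

The reason for the gain is as follows. On the side $y=0$, the equation for the mean $\bar X=\mathbb EX$ reduces to
$$\partial_y^2\bar X+\kappa\,\partial_y\bar X=0. \tag{1.2}$$
Thus $\kappa$ can be read from a few rows of observations at distance about $h$ from this side. After averaging along the side and over time, the resulting stochastic error is of order $\epsilon h^{\alpha-1/2}$. For $\alpha>1/2$ it decreases with $h$.

Several ingredients are classical. The value $1/2$ is the Sobolev exponent at which a Dirichlet condition begins to matter (Lions and Magenes [10]). Bolin and Kirchner [3] showed that the boundary behaviour of the coefficients affects the equivalence of Whittle–Matérn measures. Bolin and Wallin [4] studied regression on covariates outside a Cameron–Martin space. We use Whitney decompositions [12], higher-order increments as in Istas and Lang [7], and Gaussian conditioning on adaptive information as in Traub et al. [18]. To our knowledge, the boundary effect in (1.1), the information bound for arbitrary designs and the resulting rates are new.

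Section 2 fixes the model and the designs. Section 3 states the results, and Section 4 proves them. The Appendix treats the likelihood of an adaptive design.

## 2. Preliminaries

Let $-A_\theta$ be the differential operator in (1.1). For $\boldsymbol k=(k,\ell)\in\mathbb N^2$ put $s_{\boldsymbol k}=2\sin(\pi ky)\sin(\pi\ell z)$. The eigenpairs of $A_\theta$ are
$$e_{\boldsymbol k}=e^{-(\kappa y+\eta z)/2}s_{\boldsymbol k},\qquad \lambda_{\boldsymbol k}=-\theta_0+\theta_2\Big\{\frac{\kappa^2+\eta^2}4+\pi^2|\boldsymbol k|^2\Big\}.$$
The $e_{\boldsymbol k}$ are orthonormal for $\langle f,g\rangle_\theta=\int_D fg\,e^{\kappa y+\eta z}$. Let $\beta_{\boldsymbol k}$ be independent Brownian motions. Following [14], we take $W^Q_t=\sum q_{\boldsymbol k}^{1/2}\beta_{\boldsymbol k}(t)e_{\boldsymbol k}$, where
$$q_{\boldsymbol k}=\lambda_{\boldsymbol k}^{-\alpha}\quad(Q_1\text{-Wiener process})\qquad\text{or}\qquad q_{\boldsymbol k}=(\pi^2|\boldsymbol k|^2+\mu_0)^{-\alpha}\quad(Q_2\text{-Wiener process}).$$
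All results hold for both choices.

The parameter $\theta$ lies in a compact set $\Theta\subset\mathbb R^3\times(0,\infty)$ with non-empty interior, on which $\lambda_{1,1}>0$. The parameter $\mu_0$ lies in a compact subset of $(-2\pi^2,\infty)$. Hence $\lambda_{\boldsymbol k}\asymp|\boldsymbol k|^2$ and $q_{\boldsymbol k}\asymp|\boldsymbol k|^{-2\alpha}$ uniformly.

With $\xi_{\boldsymbol k}=\langle\xi,e_{\boldsymbol k}\rangle_\theta$, the mild solution is
$$X=e^{-(\kappa y+\eta z)/2}(u+\epsilon Z), \tag{2.1}$$
$$u_t=\sum_{\boldsymbol k}e^{-\lambda_{\boldsymbol k}t}\xi_{\boldsymbol k}s_{\boldsymbol k},\qquad Z_t=\sum_{\boldsymbol k}x_{\boldsymbol k}(t)s_{\boldsymbol k},\qquad x_{\boldsymbol k}(t)=q_{\boldsymbol k}^{1/2}\int_0^te^{-\lambda_{\boldsymbol k}(t-s)}d\beta_{\boldsymbol k}(s).$$

Fix $R>0$ and consider the following conditions on $\vartheta=(\theta,\mu_0,\xi)$.

**[A1]** $\xi\in H^2\cap H_0^1$ is non-random, $\|\xi\|_{H^2}\le R$ and $|\xi_{1,1}|\ge1/R$.

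**[A2]** $\theta\in\operatorname{Int}\Theta$, $\xi$ is Lipschitz continuous and $|\xi_{1,1}|>1/R$.

Condition [A1] is the uniform version of [A1] in [14]. Let $\mathcal P$ be the set of all $\vartheta$ that satisfy it. This set is compact when $\xi$ is given the $L^2$ topology. Condition [A2] describes the points at which the lower bounds are proved. We take $R$ so large that $\mathcal P$ contains such a point, for instance one with $\xi=30y(1-y)z(1-z)$, the example in [14].

A *design* $\mathcal D$ of size $n$ selects points $P_1,\dots,P_n\in[0,1]\times D$. Each $P_i$ is a measurable function of $X(P_1),\dots,X(P_{i-1})$ and of an independent random variable. The points need not be ordered in time. We write $S=\{P_1,\dots,P_n\}$ and
$$\mathcal R_\epsilon(\mathcal D)=\inf_{\hat\kappa}\sup_{\vartheta\in\mathcal P}\{\mathbb E_\vartheta(\hat\kappa-\kappa)^2\}^{1/2}.$$
We state the results for $\kappa$. Interchanging $y$ and $z$ gives those for $\eta$.

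Let $d(y)=\operatorname{dist}(y,\mathbb Z)$. For $j\ge1$ and $h=2^{-j}$, the *cells of level $j$* are the sets
$$\{(t,y,z)\in[0,1]\times D:\ ih^2\le t<(i+1)h^2,\ \ h/2<d(y)\le h,\ \ lh\le z<(l+1)h\},$$
where $i,l\ge0$ are integers. Let $\nu_j(S)$ be the number of cells of level $j$ that meet $S$, and put
$$B(S)=1+\sum_{j\ge1}2^{-j(4-2\alpha)}\nu_j(S).$$

## 3. Main results

### 3.1. Lower bounds

The first theorem says that a design carries at most of order $n+\epsilon^{-2}B(S)$ units of information about $\kappa$.

**Theorem 3.1.** *Let $\alpha\in(0,1)$, and let $\vartheta$ satisfy [A1] and [A2]. There is $c>0$ with the following property. For any $\epsilon\in(0,1]$ and any design of size $n$, put*
$$\rho=\{n+\epsilon^{-2}\,\mathbb E_\vartheta B(S)\}^{-1/2}.$$
*Then there is $\vartheta'\in\mathcal P$, with the same $\xi,\mu_0,\theta_2,\eta$ and the same eigenvalues as $\vartheta$, such that every estimator $\hat\kappa$ satisfies*
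$$\mathbb P_\vartheta(|\hat\kappa-\kappa|\ge c\rho)\vee\mathbb P_{\vartheta'}(|\hat\kappa-\kappa'|\ge c\rho)\ge1/4 .$$

**Proposition 3.2.** *Let $\alpha\in(0,1)$.*

1. *If $S\subset[0,1]\times D_b$, then $B(S)\le C_{\alpha,b}$.*
2. *$B(\mathbb G)\le C_\alpha\Phi(K)$.*
3. *If $S$ has at most $n$ points, then $B(S)\le C_\alpha\Phi(n^{1/3})$.*

For the coefficients themselves, the boundary gives no such gain.

**Proposition 3.3.** *Let $\alpha\in(0,1)$. There is $c>0$ such that, for every non-random design of size $n$ and every $\epsilon\in(0,1]$, the minimax root mean squared errors of $\theta_0$ and of $\theta_2$ over $\mathcal P$ are at least $c(n^{-1/2}\wedge\epsilon)$.*

### 3.2. Estimators on the grid

Fix $r>0$ and an even integer $p\ge r+\alpha+4$. Let $I$ be a compact interval that contains $[\kappa-1,\kappa+1]$ for every $\theta\in\Theta$. Write $t_i=i/N$ and $z_l=l/M_2$.

Take $0\le w_0\in C_c^\infty((1/2,1)\times(0,1))$ with $w_0\not\equiv0$, and set
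$$\mathcal W=\{w_0(t,z)\,t^iz^l:0\le i,l\le J\}.$$
The integer $J$ depends only on $\mathcal P$ and $w_0$, and is given by Lemma 4.2. For $w\in\mathcal W$ define the row average
$$F_w(y)=\frac1{NM_2}\sum_{i=1}^N\sum_{l=1}^{M_2}w(t_i,z_l)X_{t_i}(y,z_l).$$
Let $c_1,\dots,c_{p+1}$ solve
$$\sum_jc_jj^2=2,\qquad \sum_jc_jj^{2i-1}=0\quad(i=1,\dots,p). \tag{3.1}$$
This is a generalized Vandermonde system with distinct positive nodes, so it has a unique solution.

Put $h_0=\lceil M_1/K\rceil/M_1\in[1/K,2/K]$, and let
$$\mathcal L=\{h_0\}\quad(\alpha>1/2),\qquad \mathcal L=\{2^ih_0:i\ge0,\ 2^ih_0\le\sqrt{h_0}\}\quad(\alpha=1/2).$$
The boundary estimator is the minimum contrast estimator
$$\hat\kappa=\operatorname*{argmin}_{v\in I}\sum_{w\in\mathcal W}G_w(v)^2,\qquad G_w(v)=\frac1{|\mathcal L|}\sum_{h\in\mathcal L}\frac1{h^2}\sum_{j=1}^{p+1}c_je^{vjh/2}F_w(jh).$$

**Theorem 3.4.** *Let $\alpha\ge1/2$. In this theorem only, $\alpha\ge1$ is allowed. There are $K_0,C,c>0$ such that, for $K\ge K_0$ and $K^{-r}\le\epsilon\le1$,*
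$$\sup_{\vartheta\in\mathcal P}\mathbb E_\vartheta(\hat\kappa-\kappa)^2\le C\Big\{\frac{\epsilon^2}{\Phi(K)}+e^{-c/\epsilon^2}\Big\}.$$

**Remark 1.** The estimator $\hat\kappa$ needs no estimate of $\theta_0,\theta_2,\eta,\mu_0$ or $\xi$. For $\alpha>1/2$ it uses only $p+1$ rows of the grid.

The term $e^{-c/\epsilon^2}$ bounds the probability of an exceptional event. Hence the proof gives $\hat\kappa-\kappa=O_p(\epsilon\Phi(K)^{-1/2})$ whenever $K^{-r}\le\epsilon\to0$. Suppose that $M_1=M_2=\sqrt N$ and $\alpha\in[5/2,3)$, a range allowed in [16, 17]. The error is then $o_p((NM)^{-1/2})$, however slowly $\epsilon$ tends to zero. We do not claim optimality for $\alpha\ge1$.

Two more estimators cover the other regimes. Let $\mathsf D$ be the product of the central differences of order $p$ in $t$, $y$ and $z$, with steps $1/N$, $1/M_1$ and $1/M_2$. Let $\mathcal I=\mathbb G\cap([5/8,7/8]\times[1/4,3/4]^2)$, and put
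$$H(v)=\sum_{P\in\mathcal I}\big(y_P-\tfrac12\big)\big\{\mathsf D[e^{v(y-1/2)/2}X](P)\big\}^2 .$$
Let $\tilde\kappa$ be the smallest $v\in I\cap(NM)^{-1/2}\mathbb Z$ with $H(v)>0$. If there is none, take the largest point of this set.

Finally, write $\bar X^\vartheta=\mathbb E_\vartheta X$. Let $\check\vartheta$ be a measurable minimizer over $\mathcal P$ of
$$\max\{|X(P)-\bar X^\vartheta(P)|:P\in\mathbb G,\ t_P\ge1/2\},$$
and let $\check\kappa$ be the corresponding ratio.

**Proposition 3.5.** *Let $\alpha\in(0,1)$. There are $K_0,C$ such that, for $K\ge K_0$, $K^{-r}\le\epsilon\le1$ and $\vartheta\in\mathcal P$,*
$$\text{(i)}\ \ \mathbb E_\vartheta(\tilde\kappa-\kappa)^2\le\frac C{NM},\qquad\qquad\text{(ii)}\ \ \mathbb E_\vartheta(\check\kappa-\kappa)^2\le C\epsilon^2 .$$

### 3.3. Minimax rates

**Theorem 3.6.** *Let $\alpha\in(0,1)$ and $r>0$.*

*(a) Uniformly over all grids with $K$ sufficiently large and all $\epsilon\in[K^{-r},1]$,*
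$$\mathcal R_\epsilon(\mathbb G)\asymp\frac1{\sqrt{NM}}\wedge\frac\epsilon{\sqrt{\Phi(K)}} .$$

*(b) Uniformly over all sufficiently large $n$ and all $\epsilon\in[n^{-r},1]$,*
$$\inf_{\mathcal D\text{ of size }n}\mathcal R_\epsilon(\mathcal D)\asymp\frac1{\sqrt n}\wedge\frac\epsilon{\sqrt{\Phi(n^{1/3})}} ,$$
*and this order is attained by a non-random design.*

*(c) Every design of size $n$ with all points in $[0,1]\times D_b$ satisfies $\mathcal R_\epsilon(\mathcal D)\ge c_b(n^{-1/2}\wedge\epsilon)$.*

*The three lower bounds hold for all $\epsilon\in(0,1]$.*

**Remark 2.** Take $\alpha=3/4$, $M_1=M_2=\sqrt N$ and $\epsilon=1/N$, so that $n\asymp N^2$. Data from $D_b$ cannot give an error of smaller order than $N^{-1}$. The whole grid gives $N^{-9/8}$, and the best placement of the same number of points gives $N^{-7/6}$.

In general, a grid with $n$ points has $K\le n^{1/4}$. Hence, in the range of (b), no grid is rate-optimal when $\alpha>1/2$ and $\epsilon=o(n^{-(2-\alpha)/3})$. For $\alpha\le1/2$, the grid with $M_1=M_2=\sqrt N$ is rate-optimal.

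**Remark 3.** On a grid, the boundary improves the rate only if $\epsilon^2NM=o(\Phi(K))$. For larger noise, Theorem 3.6 shows that a known rate is best possible. Indeed, if $\epsilon^{-2}=O(N^{1-\alpha})$, the estimator of [16] has error $O_p(N^{-1})$ and uses of order $N^2$ points. By (b), no adaptive design of that size has a minimax error of smaller order.

## 4. Proofs

We use the following conventions.

1. The constants in $\lesssim$ and $\asymp$ do not depend on $\epsilon$ or on the design. In Subsection 4.1 they may depend on the reference point $\vartheta$. Afterwards they are uniform over $\mathcal P$.
2. Functions such as $u$ and $Z$ are extended to $\mathbb T^2=(\mathbb R/2\mathbb Z)^2$ so as to be odd in each variable.
3. $\mathcal E$ is the space of functions on $[0,1]\times\mathbb T^2$ with
$$\|g\|_{\mathcal E}^2=\int_0^1\big(\|\partial_tg\|^2_{H^\alpha(\mathbb T^2)}+\|g\|^2_{H^{2+\alpha}(\mathbb T^2)}\big)dt<\infty .$$
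Its elements lie in $C([0,1];H^{1+\alpha})$, and so they are continuous.

The Cameron–Martin space $\mathcal H$ of $Z$ consists of the functions $g=\sum g_{\boldsymbol k}(t)s_{\boldsymbol k}\in\mathcal E$ that vanish at $t=0$. Its norm satisfies
$$
\|g\|_{\mathcal H}^2=\sum_{\boldsymbol k}\frac1{q_{\boldsymbol k}}\int_0^1(\dot g_{\boldsymbol k}+\lambda_{\boldsymbol k}g_{\boldsymbol k})^2dt
=\sum_{\boldsymbol k}\frac1{q_{\boldsymbol k}}\Big\{\int_0^1(\dot g_{\boldsymbol k}^2+\lambda_{\boldsymbol k}^2g_{\boldsymbol k}^2)dt+\lambda_{\boldsymbol k}g_{\boldsymbol k}(1)^2\Big\}\asymp\|g\|_{\mathcal E}^2. \tag{4.1}
$$
For non-random points,
$$\operatorname{Var}\sum_ia_iZ(P_i)=\sup_{\|g\|_{\mathcal H}\le1}\Big(\sum_ia_ig(P_i)\Big)^2. \tag{4.2}$$
Summing over the modes gives $\mathbb E(Z_t(x)-Z_s(x'))^2\lesssim|t-s|^\alpha+|x-x'|^{2\alpha}$ for $\alpha\in(0,1)$. Since $Z$ is Gaussian, Kolmogorov's criterion shows that it is continuous and that
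$$\mathbb E\|Z\|_\infty^2\lesssim1. \tag{4.3}$$

### 4.1. Proofs of Theorem 3.1 and Propositions 3.2 and 3.3

By (2.1), a change of $\kappa$ acts through multiplication by a function of $y$. For $\alpha\ge1/2$ such a multiplication need not preserve $\mathcal H$. The next lemma modifies the multiplier away from the design, at a cost controlled by the numbers $\nu_j(S)$.

**Lemma 4.1.** *Let $S\subset[0,1]\times D$, let $m\in C^3[0,1]$ be a function of $y$, and let $g\in\mathcal E$ be odd in $y$ and in $z$. There is a bounded function $\psi$, even in $y$ and in $z$, such that $\psi g=mg$ on $S$ and*
$$\|\psi g\|_{\mathcal E}^2\lesssim\|m\|_{C^3}^2\Big\{\|g\|_{\mathcal E}^2+\sum_{j\ge1}\nu_j(S)\,2^{-j(2-2\alpha)}\sup_{d(y)\le2^{1-j}}g^2\Big\}.$$

*Proof.* We may assume that $\|m\|_{C^3}=1$ and that the right side is finite. Write $m=m_0+m_1$, where
$$m_0(y)=m(0)+\{m(1)-m(0)\}\sin^2(\pi y/2).$$
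The function $m_0$ is smooth and even on the torus, so $\|m_0g\|_{\mathcal E}\lesssim\|g\|_{\mathcal E}$. Extend $m_1$ evenly and periodically. It satisfies $|m_1|\lesssim d$.

*Construction of $\psi$.* Take a cell of level $j$ that meets $S$, and put $h=2^{-j}$. This cell and its mirror images in $y$ and $z$ are covered by at most eight closed boxes of size $h^2\times(h/2)\times h$. Let $\mathcal G$ be the family of all these boxes.

For $\Gamma\in\mathcal G$, let $\Gamma^*$ be the box enlarged on each side by $h^2$ in time and by $h/4$ in space. On $\Gamma^*$ we have $h/4\le d\le5h/4$. Therefore enlarged boxes that intersect have comparable sizes, and each meets a bounded number of others.

Let $\chi_\Gamma$ be a rescaled copy of one fixed symmetric bump function, equal to $1$ on $\Gamma$ and supported in the interior of $\Gamma^*$. Enumerate $\mathcal G$ and put
$$\psi=m_0+m_1\Big\{1-\prod_\Gamma(1-\chi_\Gamma)\Big\}=m_0+\sum_\Gamma\psi_\Gamma,\qquad \psi_\Gamma=m_1\chi_\Gamma\prod_{\Gamma'<\Gamma}(1-\chi_{\Gamma'}).$$
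Then $\psi$ is even and equals $m$ on $S$. With $\nabla$ denoting the spatial gradient,
$$|\partial_t^i\nabla^l\psi_\Gamma|\lesssim h^{1-2i-l}\qquad(i\le1,\ l\le3).$$

*Estimate on one box.* Let $U$ be the spatial section of $\Gamma^*$, and write
$$[f]_U^2=\iint_{U\times U}\frac{|f(x)-f(x')|^2}{|x-x'|^{2+2\alpha}}\,dx\,dx' .$$
Suppose that $\phi$ vanishes outside the spatial support of $\chi_\Gamma$ and that $|\nabla^l\phi|\lesssim h^{-l}$ for $l\le3$. Then
$$\|\phi f\|_{H^\alpha}^2\lesssim[f]_U^2+h^{-2\alpha}\|f\|^2_{L^2(U)},$$
$$\|\phi f\|^2_{H^{2+\alpha}}+h^{-4}\|\phi f\|_{H^\alpha}^2\lesssim[\nabla^2f]_U^2+h^{-4-2\alpha}\|f\|_{L^2(U)}^2 .$$
At unit scale these follow from the boundedness of multiplication by $\phi$ and the standard inequality $\|f\|_{H^{2+\alpha}(U)}\lesssim[\nabla^2f]_U+\|f\|_{L^2(U)}$. Scaling gives the general case.

Apply the first inequality with $(\phi,f)=(\psi_\Gamma/h,\partial_tg)$. Apply the second with $(\psi_\Gamma/h,g)$ and with $(h\partial_t\psi_\Gamma,g)$. For almost every $t$ we obtain
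$$
\begin{aligned}
\|\partial_t(\psi_\Gamma g)\|^2_{H^\alpha}+\|\psi_\Gamma g\|^2_{H^{2+\alpha}}
\lesssim{}&h^2[\partial_tg]_U^2+h^{2-2\alpha}\|\partial_tg\|^2_{L^2(U)}+h^2[\nabla^2g]_U^2\\
&+h^{-2-2\alpha}\|g\|^2_{L^2(U)} .
\end{aligned}\tag{4.4}
$$
The left side vanishes outside the time section of $\Gamma^*$.

*Summation.* At a fixed time and at any two points $x,x'$, only a bounded number of the functions $\psi_\Gamma g$ and their derivatives are non-zero. Applying the Schwarz inequality inside the integrals that define the norms gives
$$\Big\|\sum_\Gamma\psi_\Gamma g\Big\|_{\mathcal E}^2\lesssim\sum_\Gamma\|\psi_\Gamma g\|_{\mathcal E}^2 .$$
Now integrate (4.4) over the time section of $\Gamma^*$ and sum over $\Gamma$. Because $\alpha<1$ and the overlap is bounded, the first three terms contribute $O(\|g\|_{\mathcal E}^2)$. Since $\Gamma^*$ has volume $O(h^4)$, the last term contributes $O(h^{2-2\alpha}\sup_{\Gamma^*}g^2)$ for each box. ∎

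**Proof of Theorem 3.1.** For small $\delta>0$, define $\vartheta'$ by replacing $\kappa$ with $\kappa'=\kappa+\delta$ and $\theta_0$ with $\theta_0+\theta_2(\kappa'^2-\kappa^2)/4$. Keep $\xi,\mu_0,\theta_2,\eta$ fixed. By [A2], $\vartheta'\in\mathcal P$. The eigenvalues, and hence the law of $Z$, are unchanged.

A point with $t=0$, a point on $\partial D$ or a repeated point returns a value that is already known, whichever of the two hypotheses holds. Replace each such request by a new interior point of one fixed cell of level $1$. This loses no information and increases $B(S)$ by at most $1$. We may therefore apply Lemma A.1.

Put $Y=e^{(\kappa y+\eta z)/2}X$ and $m(y)=e^{\delta y/2}-1$, so that $\|m\|_{C^3}\lesssim\delta$. Under $\vartheta$ we have $Y=u+\epsilon Z$. Under $\vartheta'$ we have $(1+m)Y=u+\bar u+\epsilon Z$, where $\bar u$ solves the same equation as $u$ with initial value $mu_0$. Lemma A.1 bounds the Kullback–Leibler divergence between the two laws of the data:
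$$\mathrm{KL}\lesssim n\delta^2+\mathbb E_\vartheta\|mZ\|_S^2+\epsilon^{-2}\,\mathbb E_\vartheta\|mu-\bar u\|_S^2. \tag{4.5}$$
Here $\|f\|_S=\inf\{\|g\|_{\mathcal H}:g=f\text{ on }S\}$.

For the second term, apply Lemma 4.1 to the interpolant $\tilde Z$ of Lemma A.1. The function $\psi\tilde Z$ lies in $\mathcal H$ and equals $mZ$ on $S$. Since $\sum_j\nu_j(S)\le n$, it follows from (4.3) that
$$\mathbb E_\vartheta\|mZ\|_S^2\lesssim\delta^2\big(\mathbb E_\vartheta\|\tilde Z\|_{\mathcal H}^2+n\,\mathbb E_\vartheta\|\tilde Z\|_\infty^2\big)\lesssim n\delta^2 .$$

For the third term, note that $u_0$ and $mu_0$ belong to $H^2\cap H_0^1$. Therefore
$$\|u\|_{\mathcal E}^2\lesssim\sum_{\boldsymbol k}|\boldsymbol k|^{2+2\alpha}\xi_{\boldsymbol k}^2\lesssim\|u_0\|_{H^2(D)}^2\lesssim1,\qquad \|\bar u\|_{\mathcal E}^2\lesssim\|mu_0\|^2_{H^2(D)}\lesssim\delta^2 .$$
By [A2], $|u_0|\lesssim\sin\pi y$ on $D$. The maximum principle then gives $|u_t|\lesssim\sin\pi y\lesssim d(y)$ for $t\in[0,1]$.

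Apply Lemma 4.1 to $u$ and the set $S'=S\cup(\{0\}\times D)$, for which $\nu_j(S')\le\nu_j(S)+2^j+1$. Call the resulting multiplier $\psi'$. The function $\psi'u-\bar u$ vanishes at $t=0$, so it lies in $\mathcal H$. It equals $mu-\bar u$ on $S$. Hence
$$\|mu-\bar u\|_S^2\lesssim\delta^2\Big\{1+\sum_{j\ge1}(\nu_j(S)+2^j+1)\,2^{-j(4-2\alpha)}\Big\}\lesssim\delta^2B(S).$$

Thus (4.5) gives $\mathrm{KL}\lesssim\delta^2\rho^{-2}$. Take $\delta=2c\rho$ with $c$ so small that $\mathrm{KL}\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. The events $\{|\hat\kappa-\kappa|<c\rho\}$ and $\{|\hat\kappa-\kappa'|<c\rho\}$ are disjoint, so the two probabilities in the theorem add up to at least $1/2$. ∎

**Proof of Proposition 3.2.** We always have $\nu_j\le(4^j+1)(2^j+1)$. Hence, for $x\ge1$, the levels with $2^j\le x$ contribute
$$O\Big(\sum_{2^j\le x}2^{j(2\alpha-1)}\Big)=O(\Phi(x)).$$
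It remains to treat the finer levels.

For (1), $\nu_j=0$ when $2^{-j}<b$.

For (2), let $2^j>K$. If $K=M_1$, then $\nu_j=0$. If $K=M_2$, then $\nu_j\le(4^j+1)(M_2+1)$. If $K=\sqrt N$, then $\nu_j\le(N+1)(2^j+1)$. In every case $\nu_j\lesssim K4^j$, and
$$K\sum_{2^j>K}2^{-j(2-2\alpha)}\lesssim K^{2\alpha-1}\lesssim\Phi(K).$$

For (3), the bound $\nu_j\le n$ shows that the levels with $2^j>n^{1/3}$ contribute $O(n^{(2\alpha-1)/3})$. ∎

**Proof of Proposition 3.3.** Start from a point satisfying [A2]. Add a small $\delta$ to both $\theta_0$ and $\theta_2$, and keep $\kappa,\eta,\mu_0,\xi$ fixed. Then $\lambda_{\boldsymbol k}'/\lambda_{\boldsymbol k}$ and $q_{\boldsymbol k}'/q_{\boldsymbol k}$ are $1+O(\delta)$ uniformly in $\boldsymbol k$.

As above, we may assume that the points are distinct and lie in $(0,1]\times(0,1)^2$. By (4.1) and (4.2), the two covariance matrices satisfy $(1-C\delta)\Sigma\le\Sigma'\le(1+C\delta)\Sigma$. For the means,
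$$\|u'-u\|_{\mathcal H}^2=\sum_{\boldsymbol k}q_{\boldsymbol k}^{-1}(\lambda_{\boldsymbol k}'-\lambda_{\boldsymbol k})^2\xi_{\boldsymbol k}^2\int_0^1e^{-2\lambda'_{\boldsymbol k}t}dt\lesssim\delta^2 .$$
The formula for the divergence between two Gaussian laws gives $\mathrm{KL}\lesssim\delta^2(n+\epsilon^{-2})$. We conclude as in the proof of Theorem 3.1. ∎

### 4.2. Proofs of Theorem 3.4 and Proposition 3.5

By (2.1), every derivative of $u$ and of $\bar X^\vartheta$ is bounded on $[1/2,1]\times D$, uniformly over $\mathcal P$. Put
$$a_\vartheta(t,z)=\partial_y\bar X^\vartheta_t(0,z)=2\pi e^{-\eta z/2}\sum_{\boldsymbol k}k\,\xi_{\boldsymbol k}e^{-\lambda_{\boldsymbol k}t}\sin\pi\ell z .$$

**Lemma 4.2.** *There are $J$ and $c_*>0$ such that $\max_{w\in\mathcal W}|\iint wa_\vartheta|\ge c_*$ for all $\vartheta\in\mathcal P$. In particular, $\iint w_0a_\vartheta^2\gtrsim1$.*

*Proof.* Suppose that $\iint w_0t^iz^la_\vartheta=0$ for all $i,l\ge0$. Then $w_0a_\vartheta=0$. Since $a_\vartheta$ is real analytic on $(0,\infty)\times\mathbb R$, it vanishes identically.

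Taking the coefficient with $\ell=1$ gives $\sum_kk\,\xi_{k,1}e^{-\lambda_{k,1}t}=0$ for all $t>0$. Multiplying by $e^{\lambda_{1,1}t}$ and letting $t\to\infty$, we get $\xi_{1,1}=0$. This contradicts [A1].

The integrals are continuous in $\vartheta$ and $\mathcal P$ is compact, so finitely many of them suffice. The last claim follows from the Schwarz inequality. ∎

**Proof of Theorem 3.4.** Fix $w\in\mathcal W$. By (2.1),
$$F_w(y)=e^{-\kappa y/2}\{u^w(y)+\epsilon Z^w(y)\},\qquad Z^w(y)=\sum_{k\ge1}Z_k^w\sin\pi ky .$$
The function $u^w$ is odd, has bounded derivatives of every order, and satisfies $(u^w)'(0)=\iint wa_\vartheta+O(1/K)$. The variables
$$Z_k^w=\frac2N\sum_{\ell\ge1}\sum_{i=1}^Nb_\ell(t_i)\,x_{k,\ell}(t_i),\qquad b_\ell(t)=\frac1{M_2}\sum_{l=1}^{M_2}w(t,z_l)e^{-\eta z_l/2}\sin\pi\ell z_l,$$
are independent, centred and Gaussian.

*Step 1: the variance of $Z_k^w$.* Summation by parts gives $|b_\ell|\lesssim\{1+\operatorname{dist}(\ell,2M_2\mathbb Z)\}^{-1}$. Also,
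$$|\operatorname{Cov}(x_{\boldsymbol k}(t),x_{\boldsymbol k}(s))|\le q_{\boldsymbol k}\lambda_{\boldsymbol k}^{-1}e^{-\lambda_{\boldsymbol k}|t-s|},\qquad \frac1{N^2}\sum_{i,i'}e^{-\lambda|t_i-t_{i'}|}\lesssim\frac1\lambda+\frac1N .$$
Group the indices $\ell$ according to the nearest multiple $2jM_2$. Within each group, $\sum\|b_\ell\|_\infty^2\lesssim1$ and $|\boldsymbol k|\gtrsim k+jM_2$. Hence
$$\operatorname{Var}Z_k^w\lesssim\sum_{j\ge0}\Big\{(k+jM_2)^{-4-2\alpha}+\frac{(k+jM_2)^{-2-2\alpha}}N\Big\}\lesssim k^{-4-2\alpha}\Big(1+\frac kK\Big)^3. \tag{4.6}$$

*Step 2: the contrast at the true value.* Put $\varphi(x)=\sum_jc_j\sin jx$ and $\tau_k=\sum_{h\in\mathcal L}h^{-2}\varphi(\pi kh)$. Then
$$G_w(\kappa)=\frac1{|\mathcal L|}\sum_{h\in\mathcal L}\frac1{h^2}\sum_jc_ju^w(jh)+\frac\epsilon{|\mathcal L|}\sum_{k\ge1}\tau_kZ_k^w .$$
Since $u^w$ is odd, (3.1) gives $\sum_jc_ju^w(jh)=O(h^{2p+1})$. Every $h\in\mathcal L$ is $O(K^{-1/2})$. So the first term is $O(K^{1/2-p})$, which is $O(\epsilon\Phi(K)^{-1/2})$ by the choice of $p$.

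Again by (3.1), $|\varphi(x)|\lesssim|x|^{2p+1}\wedge1$. If $\alpha>1/2$, then $|\tau_k|\lesssim K^2(1\wedge k/K)^{2p+1}$, and (4.6) gives
$$\sum_k\tau_k^2\operatorname{Var}Z_k^w\lesssim K^{2-4p}\sum_{k\le K}k^{4p-2-2\alpha}+K\sum_{k>K}k^{-1-2\alpha}\lesssim K^{1-2\alpha}.$$
If $\alpha=1/2$, summing two geometric series gives $|\tau_k|\lesssim(k\wedge K)^2$. Then
$$\sum_k\tau_k^2\operatorname{Var}Z_k^w\lesssim\sum_{k\le K}k^{-1}+K\sum_{k>K}k^{-2}\lesssim\log K,$$
while $|\mathcal L|\asymp\log K$. In both cases,
$$\mathbb E\,G_w(\kappa)^2\lesssim\epsilon^2/\Phi(K). \tag{4.7}$$

*Step 3: the slope.* We have
$$G_w'(v)=\frac1{|\mathcal L|}\sum_{h,j}\frac{c_jj^2}2\,e^{(v-\kappa)jh/2}\,\frac{u^w(jh)+\epsilon Z^w(jh)}{jh}.$$
Since $\sum_jc_jj^2=2$, it follows that
$$\sup_{v\in I}\Big|G_w'(v)-\iint wa_\vartheta\Big|\lesssim K^{-1/2}+\epsilon\,\Xi,\qquad \Xi=\frac1{|\mathcal L|}\sum_{h,j}\frac{|Z^w(jh)|}{jh}.$$
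For $y\ge1/K$, (4.6) gives
$$\operatorname{Var}(Z^w(y)/y)\lesssim\sum_k(k\wedge K)^2\operatorname{Var}Z_k^w\lesssim1 .$$
By Minkowski's inequality, $\|\Xi\|_{L^s}\lesssim\sqrt s$ for all $s\ge1$. Thus $\Xi$ has a sub-Gaussian tail.

Choose $w$ with $|\iint wa_\vartheta|\ge c_*$. For large $K$, outside an event of probability $O(e^{-c/\epsilon^2})$, we have $|G_w'|\ge c_*/2$ on $I$. In that case the definition of $\hat\kappa$ gives
$$\frac{c_*}2|\hat\kappa-\kappa|\le|G_w(\hat\kappa)|+|G_w(\kappa)|\le2\Big\{\sum_{w'\in\mathcal W}G_{w'}(\kappa)^2\Big\}^{1/2}.$$
The theorem follows from (4.7) and the boundedness of $I$. ∎

**Proof of Proposition 3.5 (i).** Put $s=v-\kappa$ and $E_s=e^{s(y-1/2)/2-\eta z/2}$. For $P\in\mathcal I$ define
$$Z_P(s)=\frac{\mathsf D[E_sZ](P)}{E_s(P)},\qquad u_P(s)=\frac{\mathsf D[E_su](P)}{\epsilon E_s(P)},\qquad \gamma_P(s)=\big(y_P-\tfrac12\big)E_s(P)^2 .$$
By (2.1), $H(v)=\epsilon^2e^{-\kappa/2}T(s)$, where
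$$T(s)=\sum_{P\in\mathcal I}\gamma_P(s)\{u_P(s)+Z_P(s)\}^2 .$$
Let $\bar K=\sqrt N\vee M_1\vee M_2$ and $\sigma^2=\bar K^{-2\alpha}$.

*Step 1: covariances.* We claim that, uniformly in $v\in I$ and for all real vectors $a=(a_P)$,
$$\operatorname{Var}\sum_Pa_PZ_P(s)\lesssim\sigma^2|a|^2,\qquad \operatorname{Var}\partial_sZ_P(s)\lesssim\frac{\sigma^2}{M_1^2},\qquad \operatorname{Var}Z_P(s)\gtrsim\sigma^2. \tag{4.8}$$

The operator $g\mapsto E_s^{-1}\mathsf D[E_sg]$ multiplies $e^{\mathrm i(\omega t+\pi ky+\pi\ell z)}$ by
$$\Big(8\sinh\frac{\mathrm i\omega}{2N}\ \sinh\frac{s/2+\mathrm i\pi k}{2M_1}\ \sinh\frac{-\eta/2+\mathrm i\pi\ell}{2M_2}\Big)^p .$$
For $k,\ell\ne0$, this symbol and $M_1$ times its derivative in $s$ are both $O(\Pi^3)$, where
$$\Pi=\Big(1\wedge\frac{|\omega|}N\Big)\Big(1\wedge\frac{|k|}{M_1}\Big)\Big(1\wedge\frac{|\ell|}{M_2}\Big).$$
Replacing each $x_{\boldsymbol k}$ by its stationary version adds an independent term, so it can only increase variances. Therefore
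$$\operatorname{Var}\sum_Pa_PZ_P(s)\lesssim\sum_{k,\ell\in\mathbb Z\setminus\{0\}}\int_{\mathbb R}|\hat a|^2\,\Pi^6f\,d\omega,\qquad f(\omega,k,\ell)=\frac{|\boldsymbol k|^{-2\alpha}}{\omega^2+|\boldsymbol k|^4},$$
with $\hat a=\sum_Pa_Pe^{\mathrm i(\omega t_P+\pi ky_P+\pi\ell z_P)}$.

Multiplying one argument of $f$ by $x\ge1$ divides $f$ by at most $x^6$. Hence
$$\Pi^6f\le f(|\omega|\vee N,\ |k|\vee M_1,\ |\ell|\vee M_2).$$
The function $\hat a$ has periods $2\pi N$, $2M_1$ and $2M_2$. By Parseval's identity, $|\hat a|^2$ has mass $8\pi NM|a|^2$ on each period cell. The variance is therefore at most a constant times
$$|a|^2NM\sum_{i,j,l\ge1}f(iN,jM_1,lM_2)\lesssim|a|^2\int_N^\infty\!\!\int_{M_1}^\infty\!\int_{M_2}^\infty f\le|a|^2\int_{\sqrt{|\omega|}\vee|k|\vee|\ell|\ge\bar K}f=C\sigma^2|a|^2 .$$
The last equality follows by scaling, and $C<\infty$ because $0<\alpha<1$. This proves the first bound in (4.8). The same computation with the differentiated symbol proves the second.

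For the third bound, take a smooth bump $g$ with $g(P)=1$, supported within distance less than $\bar K^{-2}$ of $P$ in time and less than $\bar K^{-1}$ in space. It vanishes at all other grid points. By scaling, it can be chosen with $\|g\|_{\mathcal H}^2\lesssim\bar K^{2\alpha}$. Now use (4.2).

*Step 2: the mean and variance of $T$.* Since $u$ is smooth, $|u_P(s)|\lesssim\epsilon^{-1}(NM)^{-p}$. We have $\epsilon^{-2}\le(NM)^r$ and $\sigma^2\ge(NM)^{-2}$, so $\sum_Pu_P(s)^2\lesssim\sigma^2$.

Write $V_P(s)=\operatorname{Var}Z_P(s)$. The law of $Z$, the set $\mathcal I$ and the operator $\mathsf D$ are invariant under $y\mapsto1-y$. Consequently $\sum_P\gamma_P(0)V_P(0)=0$. By (4.8), $|V_P(s)-V_P(0)|\lesssim|s|\sigma^2/M_1$. Moreover, $\{\gamma_P(s)-\gamma_P(0)\}/s\gtrsim(y_P-1/2)^2$. For $|s|\ge(NM)^{-1/2}$ and large $K$, these facts give
$$\operatorname{sgn}(s)\,\mathbb ET(s)\ge\Big(c-\frac C{M_1}\Big)|s|NM\sigma^2-C\sigma^2\gtrsim|s|NM\sigma^2 .$$
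The first bound in (4.8) and the variance formula for Gaussian quadratic forms give $\operatorname{Var}T(s)\lesssim NM\sigma^4$.

*Step 3: conclusion.* For Gaussian polynomials of degree at most two, the $L^6$ norm is at most a universal constant times the $L^2$ norm [8, Theorem 5.10]. Markov's inequality therefore yields
$$\mathbb P(\operatorname{sgn}(s)T(s)\le0)\lesssim(NMs^2)^{-3}.$$
Let $L\ge1$. If $\sqrt{NM}\,|\tilde\kappa-\kappa|>L+1$, then $\operatorname{sgn}(s)T(s)\le0$ at some lattice point with $\sqrt{NM}\,|s|\ge L$. By a union bound, this has probability $O(L^{-5})$. Integrating the tail proves (i). ∎

**Proof of Proposition 3.5 (ii).** We first prove the stability estimate
$$|\kappa-\kappa'|\lesssim\sup_{[1/2,1]\times D}|\bar X^\vartheta-\bar X^{\vartheta'}|\qquad(\vartheta,\vartheta'\in\mathcal P). \tag{4.9}$$

Put $\mathsf L=\partial_t+A_\theta$, $\mathsf L'=\partial_t+A_{\theta'}$ and $g=\bar X^\vartheta-\bar X^{\vartheta'}$. Let $V=\mathsf L'g=\mathsf L'\bar X^\vartheta$. The two operators have constant coefficients and commute, so $\mathsf LV=0$. By (1.2),
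$$V=\theta_2'(\kappa-\kappa')a_\vartheta\qquad\text{on }y=0 .$$

Let $\chi(y)$ be smooth, equal to $1$ near $0$ and to $0$ near $1$. Define
$$\phi=y\,e^{\kappa y/2}\chi(y)\,w_0(t,z)\,a_\vartheta(t,z).$$
On $y=0$ we have $\phi=0$, $\partial_y\phi=w_0a_\vartheta$ and $\partial_y^2\phi=\kappa w_0a_\vartheta$. Hence the formal adjoint $\mathsf L^*$ satisfies
$$\mathsf L^*\phi=-\theta_2\partial_y^2\phi+\theta_1\partial_y\phi=0\qquad\text{on }y=0 .$$
The function $\phi$ vanishes near the other faces of $[1/2,1]\times D$, and $g=0$ on $y=0$. Two applications of Green's formula give
$$\int g\,\mathsf L'^*\mathsf L^*\phi=\int V\,\mathsf L^*\phi=\theta_2\iint_{y=0}V\,\partial_y\phi=\theta_2\theta_2'(\kappa-\kappa')\iint w_0a_\vartheta^2 .$$
The derivatives of $\phi$ are uniformly bounded, so (4.9) follows from Lemma 4.2.

Now take $\vartheta'=\check\vartheta$. By the definition of $\check\vartheta$, we have $|g|\lesssim\epsilon\|Z\|_\infty$ at all grid points with $t\ge1/2$. Tensor-product Lagrange interpolation on blocks of $p^3$ neighbouring grid points gives
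$$\sup_{[1/2,1]\times D}|g|\lesssim\epsilon\|Z\|_\infty+K^{-p}.$$
Since $K^{-p}\le\epsilon$, the claim follows from (4.9) and (4.3). ∎

### 4.3. Proof of Theorem 3.6

All three lower bounds follow from Theorem 3.1 and Proposition 3.2.

For the upper bound in (a), use $\tilde\kappa$ when $\epsilon^2NM\ge\Phi(K)$. Otherwise use $\check\kappa$ if $\alpha<1/2$, and $\hat\kappa$ if $\alpha\ge1/2$. In the last case, $NM\ge K^4$ gives $\epsilon^2\lesssim1/\Phi(K)$. Hence the exponential term in Theorem 3.4 satisfies $e^{-c/\epsilon^2}\lesssim\epsilon^4\lesssim\epsilon^2/\Phi(K)$.

For the upper bound in (b), construct the estimators with $5r$ in place of $r$, on grids with $N=K^2$ and $M_1=M_2=K$.

Suppose first that $\alpha\le1/2$ or $n\epsilon^2\ge\Phi(n^{1/3})$. Take $K=\lfloor n^{1/4}/2\rfloor$ and observe the whole grid, which has at most $n$ points. Part (a) gives the claim, because $NM\asymp n$ and because $\Phi(K)\asymp\Phi(n^{1/3})$ for $\alpha\le1/2$.

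In the remaining case take $K=\lfloor(n/(p+1))^{1/3}\rfloor$, and observe only the points
$$(i/K^2,\ j/K,\ l/K),\qquad 1\le i\le K^2,\quad 1\le j\le p+1,\quad 1\le l\le K .$$
There are at most $n$ of them, and they are all that $\hat\kappa$ uses. Here $\epsilon^2<\Phi(n^{1/3})/n\lesssim1/\Phi(K)$, so the exponential term is again negligible. Theorem 3.4 gives a mean squared error of order at most $\epsilon^2/\Phi(n^{1/3})$. ∎

## Appendix

This appendix bounds the divergence between the two laws used in Theorem 3.1. Let $u,u'$ be non-random continuous functions on $[0,1]\times D$, and let $m=m(y)$ be continuous with $|m|\le1/2$. Suppose that
$$Y=u+\epsilon Z\ \text{ under }\mathbb P,\qquad (1+m)Y=u'+\epsilon Z\ \text{ under }\mathbb P',$$
where $Z$ has the law in (2.1) in both cases. We observe $Y$ through a design of size $n$ whose points are distinct and lie in $(0,1]\times(0,1)^2$. Let $\mathcal F_i$ be generated by the randomization and the first $i$ observations. Expectations refer to $\mathbb P$, and $\|\cdot\|_S$ is defined after (4.5).

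**Lemma A.1.**

*(i) The field $\tilde Z=\mathbb E[Z\mid\mathcal F_n]$ lies in $\mathcal H$ and equals $Z$ on $S$. It satisfies $\mathbb E\|\tilde Z\|_{\mathcal H}^2=n$ and $\mathbb E\|\tilde Z\|_\infty^2\le\mathbb E\|Z\|_\infty^2$.*

*(ii) With $G=mZ+\epsilon^{-1}\{(1+m)u-u'\}$, the laws of the data satisfy*
$$\mathrm{KL}(\mathbb P,\mathbb P')\le n\|m\|_\infty^2+\tfrac12\,\mathbb E\|G\|_S^2 .$$

*Proof.* Let $\mathsf C$ be the covariance kernel of $Z$. Since $\mathcal H$ contains smooth bumps around each $P_i$, the functions $\mathsf C(P_i,\cdot)$ are linearly independent. The Gram–Schmidt procedure in $\mathcal H$ gives orthonormal functions
$$\phi_i=\sum_{j\le i}l_{ij}\,\mathsf C(P_j,\cdot),\qquad l_{ii}>0 .$$
The coefficients $l_{ij}$ depend only on $P_1,\dots,P_i$, so they are $\mathcal F_{i-1}$-measurable. Put $\Lambda_if=\sum_{j\le i}l_{ij}f(P_j)$. For $g\in\mathcal H$ we have $\Lambda_ig=\langle g,\phi_i\rangle_{\mathcal H}$. It follows that $\|f\|_S^2=\sum_i(\Lambda_if)^2$.

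Given $\mathcal F_{i-1}$, the point $P_i$ is fixed. Ordinary Gaussian conditioning therefore applies at each step. By induction, $\zeta_i=\Lambda_iZ$ is standard normal given $\mathcal F_{i-1}$. Also, given $\mathcal F_i$, the field $Z$ is Gaussian with mean $\sum_{j\le i}\zeta_j\phi_j$ and covariance $\mathsf C-\sum_{j\le i}\phi_j\otimes\phi_j$. Together with Jensen's inequality, this proves (i).

For (ii), we may assume $\mathbb E\|G\|_S^2<\infty$. Write $m_i=m(y_{P_i})$. The conditional densities of $Y(P_i)$ under $\mathbb P$ and $\mathbb P'$ are, respectively,
$$\frac{l_{ii}}{\sqrt{2\pi}\,\epsilon}\exp\Big(-\frac{\{\Lambda_i(Y-u)\}^2}{2\epsilon^2}\Big),\qquad \frac{(1+m_i)\,l_{ii}}{\sqrt{2\pi}\,\epsilon}\exp\Big(-\frac{\{\Lambda_i((1+m)Y-u')\}^2}{2\epsilon^2}\Big).$$
Under $\mathbb P$ we have $(1+m)Y-u'=\epsilon(Z+G)$. Hence
$$\log\frac{d\mathbb P}{d\mathbb P'}=\sum_{i=1}^n\Big\{-\log(1+m_i)+\zeta_i\Lambda_iG+\tfrac12(\Lambda_iG)^2\Big\}.$$
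The variable
$$\Lambda_iG-m_i\zeta_i=\sum_{j<i}l_{ij}(m_j-m_i)Z(P_j)+\epsilon^{-1}\Lambda_i\{(1+m)u-u'\}$$
is $\mathcal F_{i-1}$-measurable and square integrable. Thus $\mathbb E[\zeta_i\Lambda_iG]=\mathbb Em_i$, and
$$\mathrm{KL}(\mathbb P,\mathbb P')=\mathbb E\sum_{i=1}^n\{m_i-\log(1+m_i)\}+\tfrac12\,\mathbb E\|G\|_S^2 .$$
It remains to use $x-\log(1+x)\le x^2$ for $|x|\le1/2$. ∎
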